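\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\val}{\mathsf{val}}
\newcommand{\DS}{\mathit{DS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathrel{\mathsf{R}}}
\newcommand{\st}[1]{\mathsf{#1}}

\title{On Satisficing and Optimization in\\ Quantitative Pushdown Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A quantitative game can be analyzed by \emph{optimization}, which looks for a best strategy, or by \emph{satisficing}, which looks for a strategy that meets a given rational threshold. For finite discounted-sum games with an integer discount factor, Bansal, Chatterjee and Vardi gave an automata-based algorithm for satisficing that scales better with the size of the graph than optimization by value iteration. This raises two questions. Can satisficing be inherently easier than optimization? Can the restriction on the discount factor be necessary?

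We answer both questions positively for two-player discounted-sum games on pushdown graphs. For every fixed real discount factor $d>1$, it is undecidable whether a given move is optimal, and there is a game with costs $0$ and $1$ in which the maximizer has no computable optimal strategy. Satisficing is EXPTIME-complete if $d$ is a Pisot number, even with a temporal goal given by a deterministic parity automaton, and it is undecidable for every other $d$. In particular, for rational $d$, satisficing in pushdown games is decidable exactly when $d$ is an integer.
\end{abstract}

\section{Introduction}

\emph{Quantitative objectives} let a designer say how well a system should perform, in addition to what it must do. In planning and reactive synthesis they are often modeled by a two-player game whose moves carry integer costs. The costs $w_0,w_1,\dots$ of a play are aggregated into the \emph{discounted sum} $\sum_k w_kd^{-k}$, where $d>1$ is the discount factor~\cite{shapley,zp}.

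The traditional analysis of such a game is \emph{optimization}. Bansal, Chatterjee and Vardi~\cite{bcv} advocated \emph{satisficing} instead, where a player only has to meet a given rational threshold. Their algorithm composes the game with a \emph{comparator}~\cite{comparator}, a finite automaton that compares a discounted sum with the threshold. For a fixed cost bound and threshold it runs in time linear in the graph, and it accommodates temporal goals. It requires $d$ to be an integer. Later work on comparators treats fractional discount factors by approximation~\cite{bkvw}, or keeps the restriction~\cite{categorizer}.

On finite graphs, neither the advantage nor the restriction affects what can be computed. For every rational $d$, the optimal cost is a rational number with polynomially many bits. Both problems are therefore decidable, and binary search reduces optimization to satisficing in polynomial time.

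This work studies the two problems on \emph{pushdown graphs}, the standard model of programs with recursion~\cite{walukiewicz}. Here both the advantage and the restriction decide whether an algorithm exists at all.

We first show that optimization is undecidable for every $d>1$, even with costs in $\{0,1\}$ (\S\ref{sec:opt}). One cannot decide whether a move is optimal, or whether two games have the same optimal cost. Optimal strategies always exist, but in one fixed game the maximizer has no computable one. For integer $d$ the optimal cost can be transcendental, and it is undecidable whether it is rational. The reason is that optimal play can measure the stack. The players compare two lengths by racing to the next non-zero cost, and a recursion rebuilds the part of the stack that each race consumes.

We then classify satisficing for all real discount factors (\S\ref{sec:sat}). If $d$ is a Pisot number, such as an integer or the golden ratio, the problem is EXPTIME-complete with costs and threshold in binary. For integer $d$, decidability already follows by combining~\cite{bcv} and~\cite{walukiewicz}, but in doubly exponential time. If $d$ is not a Pisot number, the problem is undecidable. The Pisot numbers are exactly the discount factors whose comparators are $\omega$-regular for all cost bounds~\cite{comparator,fp}. Thus no method solves satisficing in pushdown games for a discount factor that comparators cannot handle. The stack is needed for these results: with a single counter in its place, both problems are decidable for every rational $d$.

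Temporal goals widen the gap (\S\ref{sec:temporal}). For Pisot $d$, satisficing with a goal given by a deterministic parity automaton is still EXPTIME-complete. Optimization with a B\"uchi goal is $\Sigma^1_1$-hard for every $d$.

The closest earlier results concern other objectives. Two-player pushdown games are undecidable with mean-payoff~\cite{cv} and energy~\cite{energy} objectives. Those reductions count with undiscounted costs and end in a threshold question. By \S\ref{sec:sat}, no such reduction exists for integer discounting. Carayol and Hague~\cite{ch} compute strategies that minimize the time to reach a target in a pushdown game, and Br\'azdil et al.~\cite{bbhk} approximate discounted properties of probabilistic pushdown automata. Boker and Hefetz~\cite{bh} prove that containment is undecidable for automata with several discount factors. They store counters in accumulated discounts, an idea that our races share. To our knowledge, the decidability of optimization in discounted-sum pushdown games, and of satisficing with non-integer discount factors, had not been settled.

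\section{Preliminaries}

\subsection{Two-player pushdown games}

\paragraph{Arenas.}
A \emph{pushdown arena} has a finite set $Q$ of control states, each owned by Max or Min, an initial state $q_0$, a finite stack alphabet $\Gamma$ with a bottom symbol $\bot$, and finitely many rules $(p,A)\to(q,u)$ with $u\in\Gamma^*$ and $|u|\le2$. A rule is a \emph{pop}, \emph{swap} or \emph{push} if $|u|$ is $0$, $1$ or $2$, respectively. Rules keep $\bot$ at the bottom of the stack and write it nowhere else. Every pair $(p,A)$ has a rule.

Stacks are written with the top on the left. In the \emph{configuration} $(p,A\sigma)$, the owner of $p$ picks a rule $(p,A)\to(q,u)$ and \emph{moves} to $(q,u\sigma)$. A \emph{play} is an infinite sequence of moves from $(q_0,\bot)$, and a \emph{history} is a finite one. A \emph{strategy} of a player maps each history after which that player is to move to a move.

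\paragraph{Parity games.}
In a \emph{pushdown parity game} each control state has an integer priority. Max wins a play if the largest priority seen infinitely often is even. We use three results of Walukiewicz~\cite{walukiewicz}. A game of size $N$ with $s$ control states and $k$ priorities is solved in time $(N2^{sk})^{O(k)}$. A winning strategy for the winner can be computed in the form of a deterministic pushdown transducer. Deciding whether Max can force a visit to a given set of control states is EXPTIME-hard.

\paragraph{Quantitative games.}
A \emph{quantitative pushdown game} $G$, or \emph{game} for short, is a pushdown arena with an integer cost on each rule. Let $\mu\ge1$ bound the absolute values of the costs. The discount factor $d>1$ is a fixed real number and is not part of the input. We put $\Lambda=d/(d-1)$. A play with cost sequence $w=w_0w_1\dots$ has \emph{cost} $\DS(w)=\sum_kw_kd^{-k}$, which lies in $[-\mu\Lambda,\mu\Lambda]$.

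The \emph{optimal costs} of the configurations are the unique bounded solution of
\begin{equation}\label{eq:bellman}
\val(c)=\begin{cases}
\max\{w+\val(c')/d \mid c\xrightarrow{w}c'\}&\text{if Max owns }c,\\
\min\{w+\val(c')/d \mid c\xrightarrow{w}c'\}&\text{if Min owns }c.
\end{cases}
\end{equation}
Existence and uniqueness hold because the right-hand side is a contraction in the supremum norm~\cite{shapley}. Iterating it $n$ times from $0$, which is \emph{value iteration}, approximates $\val$ within $\mu\Lambda d^{-n}$. We write $\val(G)$ for $\val(q_0,\bot)$.

A move is \emph{optimal} if it attains the maximum or minimum in~\eqref{eq:bellman}. A strategy of Max is \emph{optimal} if all plays that follow it cost at least $\val(G)$, and symmetrically for Min. The \emph{dual} of $G$ exchanges the players and negates the costs. Its optimal cost is $-\val(G)$.

\begin{lemma}\label{lem:basic}
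\begin{enumerate}
\item A play in which all moves of Max are optimal costs at least $\val(G)$. A play in which all moves of Min are optimal costs at most $\val(G)$.
\item If a history follows an optimal strategy of Max and all moves of Min in it are optimal, then all moves of Max in it are optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
By telescoping, a play $c_0\xrightarrow{w_0}c_1\xrightarrow{w_1}\cdots$ has cost
\[
\val(c_0)+\sum_k d^{-k}\bigl(w_k+\val(c_{k+1})/d-\val(c_k)\bigr).
\]
A term is zero for an optimal move, negative for any other move of Max, and positive for any other move of Min. This gives Item~1. For Item~2, extend the history by the strategy of Max and by optimal moves of Min. No term is positive and the cost is at least $\val(G)$, so all terms are zero. \qed
\end{proof}

\subsection{Counter machines and Pisot numbers}

\paragraph{Counter machines.}
A \emph{counter machine} $\M$ has finitely many states, one of them initial, and two counters $x_1,x_2$ that start at $0$. It has a finite set $T$ of transitions, each with a source state, a target state and an operation $\st{inc}_i$, $\st{dec}_i$ or $\st{zero}_i$. An increment is always enabled, $\st{dec}_i$ is enabled if $x_i>0$, and $\st{zero}_i$ is enabled if $x_i=0$. A \emph{run} is a sequence of consecutive enabled transitions from the initial state. Machines may be nondeterministic. We assume that every state has an outgoing transition, since giving a dead end a $\st{dec}_1$ loop creates no infinite run.

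Counter machines simulate Turing machines, so the existence of an infinite run is undecidable~\cite{minsky}. The existence of a \emph{recurring} run, one that visits the initial state infinitely often, is $\Sigma^1_1$-hard~\cite{ah,hps}.

\paragraph{Pisot numbers.}
A \emph{Pisot number} is a real algebraic integer greater than $1$ whose other conjugates all have modulus less than $1$. The rational Pisot numbers are the integers $2,3,\dots$. For an integer $m\ge1$, let
\[
Y_m(d)=\Bigl\{\sum_{i=0}^n\varepsilon_id^i \Bigm| n\ge0,\ \varepsilon_i\in\{-m,\dots,m\}\Bigr\}.
\]
Feng~\cite[Theorem~1.2]{feng} proved that $Y_m(d)$ is dense in $\mathbb{R}$ if and only if $d<m+1$ and $d$ is not a Pisot number.

\section{Undecidability of Optimization}\label{sec:opt}

This section shows that optimal play can simulate a counter machine. \S\ref{sec:problems} defines the two problems. \S\ref{sec:race} builds the game and shows that optimal players evaluate tests on the stack truthfully. \S\ref{sec:copy} uses the tests to copy a length, and \S\ref{sec:simulate} completes the reduction.

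\subsection{Satisficing and optimization}\label{sec:problems}

\begin{definition}[Satisficing problem]
The input is a game $G$, a threshold $v\in\mathbb{Q}$ and a relation $\mathsf{R}\in\{\ge,>,\le,<\}$, with numbers in binary. The question is whether Max (for $\ge$ and $>$) or Min (for $\le$ and $<$) has a strategy under which every cost sequence $w$ satisfies $\DS(w)\R v$.
\end{definition}

By Lemma~\ref{lem:basic}, both players have optimal strategies, and the answer is positive exactly when $\val(G)\R v$.

In a finite game, optimization asks for the optimal cost as a fraction. In a pushdown game this number need not be rational, so we use a decision problem that presupposes no representation of it.

\begin{definition}[Optimization problem]
The input is a game $G$ and a move from its initial configuration. The question is whether the move is optimal.
\end{definition}

\subsection{Tests via races}\label{sec:race}

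Fix an integer $K$ with $d^K>\Lambda$, and put $\tau=d^{-K}$. A \emph{tick} is a sequence of $K$ moves of cost $0$. Since $\tau\Lambda<1$,
\begin{equation}\label{eq:race}
\tau^{\ell}x>\tau^{\ell'}x'\qquad\text{for all integers }\ell<\ell'\text{ and all }x,x'\in[1,\Lambda].
\end{equation}
All costs in this section are $0$ or $1$. A state is \emph{paying} if all its rules have cost $1$. A configuration with a paying state has optimal cost in $[1,\Lambda]$, whatever its stack. By~\eqref{eq:race}, Max prefers to reach a paying state a tick earlier and Min a tick later, regardless of what follows.

\paragraph{The game $G_\M$.}
Let $\M$ be a counter machine with transition set $T$. The stack alphabet is $T\cup\{a,\#,\diamond,\bot\}$, and we call $\#$, $\diamond$ and $\bot$ \emph{markers}. There are seven paying states, of which $\st{round}$ is initial. Each line below is one move of cost $1$.
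\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
State&Action&Next state\\
\hline
$\st{round}$&Max pushes a transition leaving the current state of $\M$&$\st{open}$\\
$\st{open}$&push $\diamond$&$\st{call}$\\
$\st{call}$&if the top symbol is $a$, push $\#$&$\st{call}$\\
&if the top symbol is a marker, push $\#$&$\st{test}$\\
$\st{more}$&push $a$&$\st{call}$\\
$\st{last}$&push $a$&$\st{test}$\\
$\st{test}$&leave the stack unchanged&$\st{claim}$\\
$\st{sink}$&leave the stack unchanged&$\st{sink}$\\
\hline
\end{tabular}
\end{center}
The current state of $\M$ is the target of the transition on top of the stack, or the initial state if the top symbol is $\bot$.

\paragraph{Tests.}
The state $\st{claim}$ starts a \emph{test}. The rules ensure that its stack always lies in $(a^*\#)^*a^*{\diamond}\,T^+\bot$. Write this stack as $a^mX\sigma$ with $X\in\{\#,\diamond\}$. Its \emph{reading} $\theta$ is defined as follows.
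\begin{itemize}
\item If $X=\#$, then $\theta$ is the number of symbols above the third marker from the top.
\item If $X=\diamond$, then $\sigma=t_h\dots t_1\bot$. Let $x_i$ be the counter that $t_h$ refers to, and let $e(t)\in\{-1,0,1\}$ be the effect of a transition $t$ on $x_i$. Put $f=e$ if $t_h$ is a zero test, and $f=-e$ otherwise. Then $\theta=m+3+\sum_{j=1}^h(2+f(t_j))$.
\end{itemize}
In both cases $\theta$ is a sum of weights from $\{1,2,3\}$, one for each symbol in a top segment of the stack. A finite automaton that scans the stack from the top can determine each weight and the end of the segment.

The \emph{true outcome} of the test is $\st{yes}$ if $\theta\le3(m+1)$, and $\st{no}$ otherwise. A test with outcome $b$ should remove $a^mX$ and continue in state $\mathit{next}(X,b)$, where
\begin{align*}
\mathit{next}(\#,\st{yes})&=\st{last},&\mathit{next}(\#,\st{no})&=\st{more},\\
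\mathit{next}(\diamond,\st{yes})&=\st{round},&\mathit{next}(\diamond,\st{no})&=\st{sink}.
\end{align*}
The rules cannot compute the true outcome, so they leave it to the players.
\begin{enumerate}
\item In $\st{claim}$, Max says $\st{no}$, which takes $5$ ticks, or says $\st{yes}$, which takes $1$ tick.
\item After $\st{yes}$, Min \emph{accepts}, which takes $3$ ticks, or \emph{challenges}, which takes $1$ tick.
\item After $\st{no}$ or an accepted $\st{yes}$, the $m+1$ symbols of $a^mX$ are popped at $9$ ticks each. The play enters $\mathit{next}(X,b)$, where $b$ is what Max said.
\item After a challenge, the segment that defines $\theta$ is popped at $3$ ticks per unit of weight. After $1$ more tick the play enters $\st{sink}$.
\end{enumerate}
An action that takes $\ell$ ticks is a chain of $K\ell$ moves of cost $0$ through fresh states without choices. The first move of the chain performs the stack operation, if any. Each pair of a state and a top symbol that still has no rule gets one to $\st{sink}$, of cost $1$. This completes $G_\M$.

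\begin{lemma}\label{lem:race}
In every test, the only optimal move of Max is to say the true outcome. If that outcome is $\st{yes}$, the only optimal reply of Min is to accept.
\end{lemma}
\begin{proof}
There are three paths from $\st{claim}$ to a paying state. An accepted $\st{yes}$ takes $9m+13$ ticks, a $\st{no}$ takes $9m+14$ ticks, and a challenged $\st{yes}$ takes $3\theta+3$ ticks. The optimal cost at $\st{claim}$ is therefore $\max\{V_{\st{no}},\min\{V_{\st{acc}},V_{\st{ch}}\}\}$, where
\[
V_{\st{acc}}=\tau^{9m+13}x,\qquad V_{\st{no}}=\tau^{9m+14}x',\qquad V_{\st{ch}}=\tau^{3\theta+3}\Lambda
\]
for some $x,x'\in[1,\Lambda]$.

If $\theta\le3(m+1)$, then $3\theta+3\le9m+12$, and~\eqref{eq:race} gives $V_{\st{ch}}>V_{\st{acc}}>V_{\st{no}}$. So Min strictly prefers to accept, and Max strictly prefers $\st{yes}$. Otherwise $3\theta+3\ge9m+15$. Then $V_{\st{ch}}<V_{\st{no}}$, and Max strictly prefers $\st{no}$. \qed
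\end{proof}

Call a play or history \emph{faithful} if Max always says the true outcome and Min never challenges. A faithful play goes from $(\st{test},a^mX\sigma)$ to $(\mathit{next}(X,b),\sigma)$, where $b$ is the true outcome. The costs on the way form the word
\[
\mathbf{y}_m=1\,0^{K(9m+13)}\quad\text{if }b=\st{yes},\qquad\quad
\mathbf{n}_m=1\,0^{K(9m+14)}\quad\text{if }b=\st{no}.
\]
The outcome depends on $\sigma$, yet $\sigma$ survives, because it is read only in a challenge that is never played.

\subsection{Copying via recursion}\label{sec:copy}

A test consumes its top block $a^m$. To test the whole stack we need a block as long as the stack, and to know when that block is complete we need further tests. Those tests only consume shorter blocks, so the blocks can be built recursively. This is in the spirit of Hooper's construction for the immortality problem~\cite{hooper}.

\begin{lemma}\label{lem:copy}
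Let $X\in\{\#,\diamond\}$, and let the stack $\sigma$ have exactly $n\ge1$ symbols above its topmost marker. A faithful play that visits $(\st{call},X\sigma)$ goes on to $(\st{test},a^nX\sigma)$. The costs in between form a word $u_n$ that depends only on $n$. With $u_0$ the empty word,
\begin{equation}\label{eq:u}
u_n=(1\,u_0\,\mathbf{n}_0\,1)\cdots(1\,u_{n-2}\,\mathbf{n}_{n-2}\,1)\,(1\,u_{n-1}\,\mathbf{y}_{n-1}\,1).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $n$. Suppose that the play is at $(\st{call},a^mX\sigma)$ with $0\le m<n$, as it is initially with $m=0$. The next move pushes $\#$. If $m=0$, the play is now at $(\st{test},\#X\sigma)$. If $m\ge1$, it is at $(\st{call},\#a^mX\sigma)$, and the induction hypothesis applies because $m<n$. In both cases it reaches
\[
(\st{test},\ a^m\,\#\,a^m\,X\,\sigma)
\]
with costs $1\,u_m$. The reading of this stack is $2(m+1)+n$, so the true outcome is $\st{yes}$ exactly when $n\le m+1$.

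If $m<n-1$, the play passes through $\st{more}$ to $(\st{call},a^{m+1}X\sigma)$ with costs $\mathbf{n}_m\,1$, and the argument repeats. If $m=n-1$, it passes through $\st{last}$ to $(\st{test},a^nX\sigma)$ with costs $\mathbf{y}_m\,1$. \qed
\end{proof}

\subsection{Counter machines via optimal play}\label{sec:simulate}

Put $r_h=1\,1\,u_h\,\mathbf{y}_h$ and
\[
\xi=\DS(r_1r_2r_3\dots).
\]
This number depends on $d$ and $K$, but not on the machine.

\begin{theorem}\label{thm:simulate}
Let $d>1$ and let $\M$ be a counter machine. If $\M$ has no infinite run, then $\val(G_\M)<\xi$. If it has one, then $\val(G_\M)=\xi$ and the following hold.
\begin{enumerate}
\item If Max follows an optimal strategy and Min never challenges, then the play avoids $\st{sink}$, and the transitions that Max pushes form an infinite run.
\item For every infinite run, it is an optimal strategy of Max to push its transitions in order and always say the true outcome.
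\end{enumerate}
\end{theorem}
\begin{proof}
We first describe the faithful plays. Suppose that one is at $(\st{round},t_{h-1}\dots t_1\bot)$, where $t_1\dots t_{h-1}$ is a run. Max pushes some $t_h$, and then $\diamond$ is pushed. By Lemma~\ref{lem:copy}, the play reaches $(\st{test},a^h{\diamond}\,t_h\dots t_1\bot)$ with costs $1\,1\,u_h$. The reading of this stack is
\[
\theta=3(h+1)+\sum_{j=1}^hf(t_j).
\]
The number $\sum_je(t_j)$ is the value that the counter of $t_h$ would have after $t_h$. If $t_h$ is a zero test, the true outcome is $\st{yes}$ exactly when this value is at most $0$. Otherwise it is $\st{yes}$ exactly when this value is at least $0$. In either case, it is $\st{yes}$ exactly when $t_h$ is enabled.

So there are two kinds of faithful plays. In the first kind, Max pushes an infinite run. The cost sequence is then $r_1r_2\dots$, and the cost is $\xi$. In the second kind, some $t_h$ is the first transition that is not enabled, and the cost sequence is
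\[
r_1\dots r_{h-1}\,1\,1\,u_h\,\mathbf{n}_h\,1^\omega .
\]
The word $\mathbf{n}_h$ is $\mathbf{y}_h$ followed by one more tick, and $r_{h+1}$ starts with $1$. By~\eqref{eq:race}, this play costs less than $\xi$.

By Lemma~\ref{lem:race}, all moves of Min in a faithful play are optimal, so such a play costs at most $\val(G_\M)$. A play in which both players make only optimal moves is faithful and costs exactly $\val(G_\M)$. Hence $\val(G_\M)$ is the maximum cost of a faithful play, and the maximum is attained. This proves both statements about $\val(G_\M)$.

For Item~1, we show by induction that every prefix of the play is faithful. In a faithful prefix all moves of Min are optimal. By Lemma~\ref{lem:basic}, a move of Max that extends it is optimal, and by Lemma~\ref{lem:race} such a move is never a false claim. So the play is faithful. It costs at least $\xi$, so it is of the first kind.

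For Item~2, the cost is $\xi$ if Min never challenges. If Min challenges a true $\st{yes}$, the costs agree with $r_1r_2\dots$ up to that test, and the next $1$ comes at least a tick earlier. By~\eqref{eq:race}, the cost then exceeds $\xi$. \qed
\end{proof}

Let $\M_0$ be the machine that consists of a single $\st{inc}_1$ loop. Then $\val(G_{\M_0})=\xi$.

\begin{theorem}\label{thm:opt}
For every real $d>1$, the following hold for games with costs in $\{0,1\}$.
\begin{enumerate}
\item It is undecidable whether two games have the same optimal cost.
\item The optimization problem is undecidable.
\item There is a game in which no optimal strategy of Max is computable.
\end{enumerate}
\end{theorem}
\begin{proof}
The game $G_\M$ is computable from $\M$, since it depends on $d$ only through the constant $K$. By Theorem~\ref{thm:simulate}, $\val(G_\M)=\val(G_{\M_0})$ exactly when $\M$ has an infinite run. This proves Item~1. For Item~2, let the first move of Max choose between $G_\M$ and $G_{\M_0}$ at cost $0$. Choosing $G_\M$ is optimal exactly when $\M$ has an infinite run.

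For Item~3 we use the classical computable tree without computable paths (see~\cite{js}). Let $\M$ work in stages $n=0,1,\dots$. In stage $n$ it guesses a bit $b_n$. Then, for each $i\le n$, it simulates the $i$-th Turing machine on input $i$ for $n$ steps, and stops if that machine outputs $b_i$. The infinite runs of $\M$ correspond to the sequences $(b_i)$ such that, for all $i$, the $i$-th Turing machine does not output $b_i$ on input $i$. Such sequences exist, and by diagonalization none is computable. By Theorem~\ref{thm:simulate}, playing a computable optimal strategy in $G_\M$ against a Min who never challenges would compute one. \qed
\end{proof}

\paragraph{Integer discount factors.}
In a finite game, value iteration can be stopped and rounded because the optimal cost has a bounded denominator~\cite{bcv,zp}. This fails in pushdown games.

\begin{corollary}\label{cor:trans}
Let $d\ge2$ be an integer. Then $\val(G_{\M_0})$ is transcendental, and it is undecidable whether the optimal cost of a game is rational.
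\end{corollary}
\begin{proof}
The sequence $r_1r_2\dots$ is a base-$d$ expansion of $\xi$. It has infinitely many ones and arbitrarily long blocks of zeros, so $\xi$ is irrational. We apply the criterion of Adamczewski, Bugeaud and Luca~\cite{ab,abl}: an irrational number is transcendental if, for some constant $C$ and arbitrarily long words $u$, its base-$d$ expansion has a prefix $xuyu$ with $|x|+|y|\le C|u|$.

By~\eqref{eq:u}, $|u_{n+1}|=2|u_n|+\Theta(n)$. Hence $|u_h|=\Theta(2^h)$ and $|r_1\dots r_{h+1}|=O(2^h)$. The word $u_h$ occurs in $r_h$, and again inside $u_{h+1}$ in $r_{h+1}$. So the criterion applies to $\xi$.

If $\M$ has no infinite run, then $\val(G_\M)$ is the cost of a faithful play of the second kind, which is rational. Thus $\val(G_\M)$ is rational exactly when $\M$ has no infinite run. \qed
\end{proof}

\section{Satisficing via Comparators, and Its Limits}\label{sec:sat}

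We now determine the discount factors for which satisficing is decidable. \S\ref{sec:comparator} constructs comparators for Pisot discount factors, and \S\ref{sec:promise} uses the order on their states to obtain an exponential-time algorithm. \S\ref{sec:nonpisot} proves undecidability for all other discount factors. \S\ref{sec:onecounter} shows that one counter is too weak for these undecidability results.

\subsection{Comparators with a Pisot discount factor}\label{sec:comparator}

Like the comparators of~\cite{bcv}, ours track a \emph{gap}~\cite{boker}, which here is the cost that the rest of the play needs in order to meet the threshold exactly. Finiteness follows from a classical argument about conjugates~\cite{garsia}.

Let $v=v_1/v_2$ with integers $v_1$ and $v_2\ge1$. For real $g$, let $[g]$ be $+\infty$ if $g>\mu\Lambda$, let it be $-\infty$ if $g<-\mu\Lambda$, and let it be $g$ otherwise. Define
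\[
g_0=[v],\qquad\delta(g,w)=[d(g-w)],\qquad\delta(\pm\infty,w)=\pm\infty .
\]
The gaps of a cost sequence $w$ are $g_0$ and $g_{i+1}=\delta(g_i,w_i)$. The gap of a history of length $i$ is $g_i$. Let $S$ consist of $\pm\infty$ and the gaps of all sequences over $\{-\mu,\dots,\mu\}$. The function $\delta$ is monotone in $g$.

\begin{lemma}\label{lem:comparator}
\begin{enumerate}
\item $\DS(w)>v$ if and only if some gap of $w$ is $-\infty$, and $\DS(w)<v$ if and only if some gap of $w$ is $+\infty$.
\item Let $d$ be a Pisot number of degree $r$, and let $B=|v_1|+v_2\mu$. Then $|S|=O(B^r)$, and $S$, its order and $\delta$ are computable in time polynomial in $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat g_i$ be the gaps computed without truncation. By induction,
\[
\hat g_i=\DS(w_iw_{i+1}\dots)-d^i\,(\DS(w)-v).
\]
The first term lies in $[-\mu\Lambda,\mu\Lambda]$. If $\DS(w)=v$, then $\hat g_i$ never leaves this interval. If $\DS(w)>v$, it never rises above the interval and eventually falls below it. The case $\DS(w)<v$ is symmetric. This proves Item~1.

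A finite gap $g$ satisfies $v_2g=P(d)$ for an integer polynomial $P$ whose coefficients are at most $B$ in absolute value. As $d$ is an algebraic integer, $P(d)=\sum_{j<r}c_jd^j$ with integers $c_j$. The same identity holds at every other conjugate $d'$ of $d$. We have $|P(d)|\le B\Lambda$ and $|P(d')|\le B/(1-|d'|)$. The Vandermonde matrix of the $r$ conjugates is fixed and invertible, so $|c_j|=O(B)$ for all $j$. This bounds $|S|$. The set $S$ is found by a search from $g_0$, using exact arithmetic and comparison in the fixed field $\mathbb{Q}(d)$. \qed
\end{proof}

\subsection{Satisficing via pushdown parity games}\label{sec:promise}

The product of $G$ with the comparator has exponentially many control states, so solving it directly takes doubly exponential time. An exponential stack alphabet is affordable, however. We therefore keep the gap on the stack. The difficulty is that a pop erases it. To restore it, Max promises in advance how large the gap will be on return. This adapts the claims in Walukiewicz's reduction~\cite{walukiewicz}. By monotonicity, a single bound can stand for a set of gaps. We include a parity condition for use in \S\ref{sec:temporal}.

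\begin{lemma}\label{lem:promise}
Let $d$ be a Pisot number. Given a game $G$ with priorities in $\{1,\dots,k\}$ on its states, $v\in\mathbb{Q}$ and $\mathsf{R}\in\{\ge,>\}$, one can decide in exponential time whether Max can ensure both $\DS(w)\R v$ and the parity condition.
\end{lemma}
\begin{proof}
We may assume $k\le2|Q|$. A \emph{call} is a sequence of moves that starts right after a push and ends with the pop that first restores the stack height from before that push. Its \emph{type} is $(q,j)$, where $q$ is the state after the pop and $j$ is the largest priority of a state in which one of its moves is made. A \emph{promise} is a function $\phi$ from types to $S$.

\smallskip\noindent\emph{Construction.}
The game $G'$ mimics $G$ and keeps a \emph{recorded gap} $g$, initially $g_0$. A move of cost $w$ changes $g$ to $\delta(g,w)$. There are two additions.
\begin{itemize}
\item After each push, Max announces a promise $\phi$.
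\item If the call that begins there ends with type $(q,j)$, then $g$ is compared with $\phi(q,j)$. If $g>\phi(q,j)$, Max loses. Otherwise $g$ is reset to $\phi(q,j)$.
\end{itemize}
Max wins if he keeps all promises, the parity condition holds, and the recorded gap is never $+\infty$ (for $\ge$) or is at some time $-\infty$ (for $>$).

This is a pushdown parity game. Each stack cell, including the bottom one, stores a symbol of $\Gamma$ with the following annotations: the promise for its own call, the promise for the call directly above it, the largest priority seen in its own call, and a gap. The gap in the top cell is the recorded one. At a pop, the top cell suffices to check the promise. Only the type passes through the control state to the cell below, which then updates its priority and reads the new gap from its copy of the promise.

A control state thus holds at most a state or rule of $G$, a priority, and a bit that tells whether $-\infty$ has been recorded. There is also a losing sink. Auxiliary states get priority $0$, and for $>$ all priorities are replaced by $1$ until the bit is set. So $G'$ has polynomially many control states and $k+1$ priorities. There are $|S|^{k|Q|}$ promises, so its size is exponential by Lemma~\ref{lem:comparator}. By~\cite{walukiewicz}, it is solved in exponential time. It remains to show that Max wins $G'$ exactly when he can ensure both conditions in $G$.

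\smallskip\noindent\emph{Soundness.}
Suppose that Max wins $G'$, and let him make the same moves in $G$. Since $\delta$ is monotone and resets never decrease $g$, the recorded gap is always at least the true gap. By Lemma~\ref{lem:comparator}, $\DS(w)\R v$. The parity condition carries over.

\smallskip\noindent\emph{Completeness.}
Let $\pi$ be a strategy that ensures both conditions in $G$. In $G'$, Max maintains a \emph{shadow}. This is a history of $G$ that follows $\pi$, ends in the current configuration of $G$, and has the recorded gap as its gap. Max moves as $\pi$ does after the shadow, and each move of either player is appended to it.

Suppose that a push has just produced the shadow $\rho$. For each type, Max promises the largest gap of a history $\rho x$ that follows $\pi$ and in which $x$ is a call of that type. If there is no such history, he promises $-\infty$. When the call ends in $G'$, the shadow has the form $\rho x$. Max then replaces $x$ by a call $x'$ of the same type such that $\rho x'$ follows $\pi$ and attains the promised gap.

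A replacement preserves the final configuration and the largest priority of the replaced segment. By induction, $x$ therefore has the same type as the call that was actually played. So the promise is kept, and after the reset the shadow again has the required properties.

Call a time \emph{stable} if the stack is never lower at a later time. Time $0$ is stable, and there are infinitely many stable times. The shadow at a stable time is a prefix of all later shadows, since later replacements concern only later pushes. Between consecutive stable times, the play makes either one move, or a push followed by a call. The shadow grows by the same move, or by the same push and a call of the same type.

Hence the shadows at stable times converge to a play that follows $\pi$. This play and the actual one have the same largest priority seen infinitely often, so the parity condition holds in $G'$. For $\ge$, no history that follows $\pi$ has gap $+\infty$, so $+\infty$ is never recorded. For $>$, all long prefixes of the limit play have gap $-\infty$, so $-\infty$ is recorded at some stable time. \qed
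\end{proof}

\begin{theorem}\label{thm:pisot}
If $d$ is a Pisot number, the satisficing problem is EXPTIME-complete. For a positive instance, one can compute a deterministic pushdown transducer that implements a satisficing strategy.
\end{theorem}
\begin{proof}
For membership, apply Lemma~\ref{lem:promise} with all priorities equal to $2$. The relations $\le$ and $<$ are handled by passing to the dual game. The transducer is obtained by applying~\cite{walukiewicz} to the plain product of $G$ with the comparator.

For hardness, take a pushdown reachability game. Give cost $1$ to the rules of the target states and cost $0$ to all others. Max can force a visit to the target exactly when the optimal cost is positive. Complementation and duality give the other three relations. \qed
\end{proof}

\subsection{Satisficing without comparators}\label{sec:nonpisot}

The reduction of \S\ref{sec:opt} compares an optimal cost with $\xi$, while satisficing only offers rational thresholds. A prefix of a play, however, turns the threshold into a gap. If $d$ is not a Pisot number, the possible gaps are dense. Min can then prove that two optimal costs differ by choosing a gap that lies between them.

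\begin{theorem}\label{thm:nonpisot}
If $d>1$ is not a Pisot number, the satisficing problem is undecidable for each of the four relations. This holds already for threshold $0$ and costs of absolute value at most $\lfloor d\rfloor$.
\end{theorem}
\begin{proof}
Let $m=\lfloor d\rfloor$, so that $Y_m(d)$ is dense by Feng's theorem. Given $\M$, let $\beta=\val(G_\M)$. We build a game $G^*$ in which the digits $-m,\dots,m$ are additional stack symbols.
\begin{enumerate}
\item Min pushes digits for as long as she likes, and may then pass the turn to Max. Max moves to one of two states, $\st{plus}$ and $\st{minus}$. All these moves cost $0$.
\item In $\st{plus}$, each digit $\varepsilon$ is popped at cost $\varepsilon$. On $\bot$, a move of cost $0$ starts $G_\M$.
\item In $\st{minus}$, each digit $\varepsilon$ is popped at cost $-\varepsilon$. On $\bot$, a move of cost $0$ starts the dual of $G_{\M_0}$, whose optimal cost is $-\xi$.
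\end{enumerate}
For a stack $\sigma=\varepsilon_n\dots\varepsilon_1\bot$, put $y=-\sum_{i=1}^n\varepsilon_id^{\,i+1}$. Then
\[
\val(\st{plus},\sigma)=d^{-(n+1)}(\beta-y),\qquad
\val(\st{minus},\sigma)=d^{-(n+1)}(y-\xi).
\]
As $\sigma$ varies, $y$ ranges over the dense set $d^2\,Y_m(d)$.

If $\M$ has an infinite run, then $\beta=\xi$, so for every $\sigma$ one of the two numbers is non-negative. Max chooses it and plays optimally from there. A play in which Min pushes forever costs $0$. Thus $\val(G^*)\ge0$.

If $\M$ has no infinite run, then $\beta<\xi$. Min pushes a stack with $\beta<y<\xi$, for which both numbers are negative. Thus $\val(G^*)<0$.

This proves the theorem for $\ge$ and $<$. The dual of $G^*$ gives $\le$ and $>$. \qed
\end{proof}

\begin{corollary}
For a fixed real $d>1$, satisficing in quantitative pushdown games is decidable if and only if $d$ is a Pisot number. For rational $d$, it is decidable if and only if $d$ is an integer.
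\end{corollary}

\subsection{One-counter games}\label{sec:onecounter}

An infinite state space does not by itself cause these effects. A \emph{one-counter game} is a game with $\Gamma=\{a,\bot\}$. We write $(q,n)$ for $(q,a^n\bot)$ and call $n$ its \emph{level}.

\begin{theorem}
For every rational $d>1$, the optimal costs in a one-counter game are rational and can be computed exactly. Hence satisficing and optimization are decidable for these games.
\end{theorem}
\begin{proof}
Let $H$ be the finite game on $Q$ whose edges are the rules for top symbol $a$. Its optimal costs $x_q$ are rational and computable~\cite{zp}. Call a rule \emph{tight} if it is optimal in $H$. The first $n$ moves from $(q,n)$ are moves of $H$, so $|\val(q,n)-x_q|\le2\mu\Lambda d^{-n}$. We can therefore compute a level $N$, as large as we like, above which every optimal move is tight. Delete the other moves above level $N$. This leaves $\val$ unchanged.

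To see that $\val$ is rational, fix one optimal move in each configuration and follow these moves from a given configuration. If a configuration repeats, the costs are eventually periodic. Otherwise the path stays above level $N$ from some point on, say from state $q$. It then uses only tight rules, so the cost of that tail is $x_q$ by telescoping. In both cases the total cost is rational.

For $z\in\mathbb{Q}^Q$, consider the game above level $N$ that stops at $(p,N)$ with terminal cost $z_p$. A play from $(q,N+1)$ costs $x_q+d^{-\ell}(z_p-x_p)$ if it stops at $(p,N)$ after $\ell$ moves, and $x_q$ if it never stops. The optimal cost is one of these numbers. It exceeds $x_q$ exactly when Max can force a stop with $z_p>x_p$. It is below $x_q$ exactly when Min can force a stop with $z_p<x_p$. Both conditions are decidable reachability games. All candidates other than $x_q$ are isolated, so in these two cases value iteration identifies the optimal cost exactly.

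Now enumerate all assignments of rationals to the configurations of level at most $N$. For each, compute the optimal costs at level $N+1$ as above, with $z$ given by level $N$, and check~\eqref{eq:bellman} on the levels up to $N$. An assignment that passes extends to a bounded solution of~\eqref{eq:bellman}, so it agrees with $\val$. Since $\val$ is rational, some assignment passes. \qed
\end{proof}

\section{Adding Temporal Goals}\label{sec:temporal}

A second argument for satisficing in~\cite{bcv} is that it combines with qualitative specifications. In pushdown games this argument can also be made unconditional.

Let the control states be labeled by sets of atomic propositions. A \emph{temporal goal} is an $\omega$-regular set of label sequences, given by a deterministic parity automaton. A \emph{B\"uchi goal} requires that a given set of states be visited infinitely often. Satisficing with a temporal goal asks for a satisficing strategy all of whose plays meet the goal. Optimization with a temporal goal asks whether Max has an optimal strategy all of whose plays meet the goal.

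\begin{theorem}
\begin{enumerate}
\item Satisficing with a temporal goal is EXPTIME-complete if $d$ is a Pisot number, and undecidable otherwise.
\item For every real $d>1$, optimization with a temporal goal is $\Sigma^1_1$-hard, already for B\"uchi goals and costs in $\{0,1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The product of the game with the parity automaton has polynomial size and turns the goal into a parity condition. Lemma~\ref{lem:promise}, applied to this product or its dual, gives the upper bound in Item~1. The lower bounds are Theorems~\ref{thm:pisot} and~\ref{thm:nonpisot}.

For Item~2 we reduce from the existence of a recurring run of $\M$. Add to $\M$ an $\st{inc}_1$ transition from the initial state to a fresh state with an $\st{inc}_1$ loop. This creates no recurring run, and it ensures $\val(G_\M)=\xi$. Add to $G_\M$ a copy $\st{open}'$ of $\st{open}$, used whenever the pushed transition leaves the initial state of $\M$. The goal is to visit $\{\st{open}',\st{sink}\}$ infinitely often.

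Suppose that an optimal strategy ensures the goal, and let Min never challenge. By Theorem~\ref{thm:simulate}, the play avoids $\st{sink}$ and pushes an infinite run. This run must be recurring. Conversely, given a recurring run, the strategy in Item~2 of Theorem~\ref{thm:simulate} is optimal. Its plays visit $\st{open}'$ infinitely often if Min never challenges, and end in $\st{sink}$ otherwise. \qed
\end{proof}

\section{Concluding remarks}

In discounted-sum pushdown games with an integer discount factor, satisficing is solvable in exponential time and has pushdown strategies. Optimization is undecidable and may require uncomputable strategies. Moreover, the discount factors for which satisficing is decidable are exactly those that admit comparators.

Our reductions use both players, and they rely on calls that can return in several control states. We have not settled the case of one player or of single-exit recursion, and our algorithm for one-counter games comes with no complexity bound. These are natural places to look for efficient exact optimization beyond finite graphs.

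\end{document}
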